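\documentclass{article}
\usepackage[letterpaper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\vol}{vol}
\newcommand{\Z}{\mathcal Z}
\renewcommand{\P}{\mathcal P}
\newcommand{\Q}{\mathcal Q}
\newcommand{\R}{\mathcal R}
\newcommand{\E}{\mathbb E}
\newcommand{\sA}{\mathscr A}
\newcommand{\sC}{\mathscr C}
\newcommand{\sK}{\mathscr K}
\newcommand{\sP}{\mathscr P}
\newcommand{\eps}{\varepsilon}

\title{Minimax-Learning an Imprecise Probability:\\ A Characterization and Optimal Batch Sizes}
\author{Claude}
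\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimizer of a worst-case risk over an imprecise probability (IP) carries information about that IP. We determine how much. The loss may depend on a batch of $m$ independent observations from one unknown member of the IP, and the minimizer may be post-processed. For every $m$, including $m=1$, we characterize the continuous IP-properties that a compact loss can learn to a given accuracy. We then find the batch size needed to learn the IP itself on $d+1$ outcomes, up to Hausdorff distance $\eps$ in total variation. It is of order $d/\eps$ for arbitrary closed IPs, and of order $d\,\eps^{-(d-1)/(2d)}$ for convex ones. The lower bounds hold for all losses. The constants are universal, except that the second lower bound has a constant depending on $d$ when $\eps$ is doubly exponentially small in $d$.
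\end{abstract}

\section{Motivation: How much of an IP can be ``minimax-learned''?}

Distributionally robust optimization and multi-distribution learning select the report whose largest risk over a set $\P$ of distributions is smallest. Bailie and Derr \cite{BD25} ask which attributes of the imprecise probability $\P$ can be obtained in this way. They give necessary conditions and a sufficient condition, and leave a characterization open. Their outlook is pessimistic: the minimizer typically reflects a single least favourable member of $\P$, and so misses the imprecision that $\P$ was meant to express.

When a property of a precise probability is not elicitable, there are two standard remedies. One can elicit something else and apply a link function, or one can let the loss depend on several observations. Both are natural here. A multi-distribution learner can draw a batch from a single source, and in robust optimization all the data come from one unknown member of the ambiguity set. We therefore ask:
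\begin{center}
\textbf{What can be minimax-learned from batches of $m$ observations,\\ and how large must $m$ be to learn the whole IP?}
\end{center}

Theorem~\ref{thm:char} answers the first question for continuous properties with values in any metric space. Such a property can be learned within $\eps$ by a compact loss exactly when every closed family of IPs has a nonempty part, cut out by the desirability of one gamble, on which the property is known within $\eps$. For monotone measures of uncertainty this gives a formula for the optimal error.

The second question has the following answer on $d+1\ge3$ outcomes.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{llll}
IPs allowed & Target & Order of the least batch size & \\ \hline
closed & $\P$ & $d/\eps$ & Theorem~\ref{thm:sets}\\
closed and convex & $\P$ & $d\,\eps^{-(d-1)/(2d)}$ & Theorem~\ref{thm:credal}\\
closed & $\co\P$ & $d/\sqrt\eps$, up to a factor $\log(1/\eps)$ & Proposition~\ref{prop:hull}
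\end{tabular}
\end{center}
In the second row the exponent is sharp for every $d$, and the factor $d$ is sharp whenever $\log(1/\eps)\le2^d$. For example, the best possible error for a credal set on three outcomes is of order $m^{-4}$. Throughout, $m$ counts the observations entering one evaluation of the loss. It is not the total sample size of a learning algorithm.

\section{Related work}

The closest work is \cite{BD25}, whose notion of elicitability uses one observation, no link and no error. Links are standard in the study of elicitation complexity \cite{FK21}. Multi-observation losses are studied for precise probabilities in \cite{CFMW17}, where their connection with real algebraic geometry also appears.

Seidenfeld, Schervish and Kadane \cite{SSK12} prove an impossibility theorem for real-valued strictly proper IP scoring rules, and circumvent it with a lexicographic score. Later positive results let the decision problem vary \cite{FW24}, randomize the aggregation rule \cite{SCM25}, or compare several IP decision rules \cite{SSG+25}. We keep one real-valued loss and the $\Gamma$-minimax rule. To our knowledge, the accuracy attainable with a batch of given size has not been determined in this literature.

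Several ideas in the proofs come from elsewhere. The condition in Theorem~\ref{thm:char} is modelled on dentability \cite{Rie67} and resembles recursive teaching \cite{ZLHZ11}. The loss built from it encodes a decision list \cite{Riv87}. The sign-changing test polynomial in Theorem~\ref{thm:sets} follows a method for bounding the covering radius of spherical designs \cite{Yud95}. The upper bound for credal sets relies on the economical coverings of \cite{AFM24}, and the lower bound on Warren's method of counting sign patterns \cite{War68}.

\section{Background: Worst-case risks over several observations}

Let $\Z$ have $d+1\ge2$ elements. Equip its probability simplex $\Delta$ with the total variation distance $\frac12\sum_z|P(z)-Q(z)|$. Let $\sK$ be the space of nonempty closed subsets of $\Delta$, with the induced Hausdorff distance $d_H$. Let $\sC\subseteq\sK$ consist of the convex ones, called \emph{credal sets}. Both spaces are compact. Euclidean norms are written $|\cdot|$.

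Let $\Pi_m$ be the space of polynomials of degree at most $m$ on the affine hull of $\Delta$. Its dimension is
\begin{equation}\label{eq:dim}
\binom{m+d}{d}\le\bigl(e(1+m/d)\bigr)^d .
\end{equation}
The elements of $\Pi_m$ are exactly the functions $P\mapsto\E_{P^m}[X]$ for gambles $X:\Z^m\to\mathbb R$. To see this, make a polynomial homogeneous using powers of $\sum_zP(z)=1$. We write $\bar q(\P)=\max_{P\in\P}q(P)$ for the corresponding upper expectation. It is jointly continuous in $q$ and $\P$.

\begin{definition}[Learnable IP-property]
An \emph{$m$-observation loss} is a function $\ell:\R\times\Z^m\to\mathbb R$, where $\R$ is any set of reports. Its \emph{risk functions} are $u_\theta(P)=\E_{P^m}[\ell(\theta,\cdot)]$, and it elicits
\[
f_\ell(\P)=\argmin_{\theta\in\R}\bar u_\theta(\P).
\]
The loss is \emph{compact} if $\{u_\theta:\theta\in\R\}$ is a compact subset of $\Pi_m$.

Let $\sP\subseteq\sK$ be nonempty and closed, and let $g$ map $\sP$ to a metric space $(\mathcal V,\rho)$. The loss \emph{$\eps$-learns} $g$ if there is a link $\psi:\R\to\mathcal V$ such that, for all $\P\in\sP$,
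\[
f_\ell(\P)\ne\emptyset\qquad\text{and}\qquad\rho(\psi(\theta),g(\P))<\eps\quad\text{for all }\theta\in f_\ell(\P).
\]
\end{definition}

Every continuous loss on a compact report space is compact. Note that for $m\ge2$ an IP and its convex hull may have different minimizers.

\begin{example}\label{ex:binary}
Let $\Z=\{0,1\}$, $\R=\mathbb R^2$ and $\ell((c,s),z_1,z_2)=s+e^{-s}(1+(z_1-c)(z_2-c))$. The risk at success probability $p$ is $s+e^{-s}(1+(p-c)^2)$. For $\P=[a,b]$ the unique minimax report is $c=(a+b)/2$, $s=\log(1+(b-a)^2/4)$. So two observations reveal a binary credal set exactly.
\end{example}

Our lower bounds all start from the following fact.

\begin{lemma}[Enlarging an IP]\label{lem:enlarge}
Suppose that an $m$-observation loss $\eps$-learns $g$, and let $\P\in\sP$. Then there is $q\in\Pi_m$ with $\bar q(\P)=0$ such that $\bar q(\Q)>0$ whenever $\P\subseteq\Q\in\sP$ and $\rho(g(\P),g(\Q))\ge2\eps$.
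\end{lemma}
\begin{proof}
Take $\theta\in f_\ell(\P)$ and $q=u_\theta-\bar u_\theta(\P)$. Suppose that $\Q\supseteq\P$ and $\bar q(\Q)\le0$. Passing from $\P$ to $\Q$ leaves the worst-case risk of $\theta$ unchanged and lowers that of no report. Hence $\theta\in f_\ell(\Q)$, and both $g(\P)$ and $g(\Q)$ are at distance less than $\eps$ from $\psi(\theta)$.
\end{proof}

\section{Learnable IP-properties via slices}

\begin{definition}[Slice]
Let $\sA\subseteq\sP$. An \emph{$\eps$-slice of $\sA$ of degree $m$} is a pair $(q,v)\in\Pi_m\times\mathcal V$ such that $\{\P\in\sA:\bar q(\P)<0\}$ is nonempty and all its members satisfy $\rho(g(\P),v)<\eps$.
\end{definition}

If $q(P)=\E_{P^m}[X]$, then $\bar q(\P)<0$ says that the gamble $-X$ has positive lower expectation under $\P$.

\begin{theorem}[Characterization of learnability]\label{thm:char}
Let $g:\sP\to\mathcal V$ be continuous, $m\ge1$ and $\eps>0$. The following are equivalent.
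\begin{enumerate}[label=(\Roman*)]
\item Some compact $m$-observation loss $\eps$-learns $g$.
\item Every nonempty closed $\sA\subseteq\sP$ has an $\eps$-slice of degree $m$.
\item Some $m$-observation loss with finitely many reports $\eps$-learns $g$.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly (III) implies (I).

\emph{(I) implies (II).} The minimax risk $V(\P)=\min_\theta\bar u_\theta(\P)$ of a compact loss is continuous. Let $\P_0$ minimize $V$ on $\sA$, take $\theta\in f_\ell(\P_0)$, and put $v=\psi(\theta)$. On the compact set $\{\P\in\sA:\rho(g(\P),v)\ge\eps\}$ the report $\theta$ is never optimal, so $\bar u_\theta>V\ge V(\P_0)$ there. Thus $\bar u_\theta\ge c$ on this set for some $c>V(\P_0)$, and $(u_\theta-c,v)$ is an $\eps$-slice.

\emph{(II) implies (III).} Call a finite list $(q_1,v_1),\dots,(q_J,v_J)$ in $\Pi_m\times\mathcal V$ \emph{sound} if, for all $j$ and all $\P\in\sP$,
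\[
\bar q_j(\P)\le1\ \text{ and }\ \bar q_i(\P)\ge-1\text{ for all }i<j
\quad\Longrightarrow\quad\rho(g(\P),v_j)<\eps .
\]
Its \emph{remainder} is the compact set $\{\P\in\sP:\bar q_j(\P)\ge-1\text{ for all }j\}$. The empty list is sound. A concatenation of sound lists is sound, and its remainder is the intersection of their remainders. Let $\sA$ be the intersection of the remainders of all sound lists. By compactness, any closed subset of $\sP$ that misses $\sA$ misses the remainder of a single sound list.

Suppose that $\sA\neq\emptyset$, and take an $\eps$-slice $(q,v)$ of $\sA$. Replace $q$ by $aq+2$ for a large $a>0$. Then $\bar q(\P_1)<-1$ for some $\P_1\in\sA$, and the closed set
\[
\{\P\in\sP:\bar q(\P)\le1,\ \rho(g(\P),v)\ge\eps\}
\]
misses $\sA$. It therefore misses the remainder of some sound list. Appending $(q,v)$ gives a sound list whose remainder omits $\P_1$, a contradiction. So $\sA=\emptyset$, and some sound list has empty remainder.

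For this list put $\beta=1/(1+\max_j\max_\Delta|q_j|)$. Take the reports $1,\dots,J$, with risk functions and link
\[
u_j=\beta^j(q_j-1),\qquad\psi(j)=v_j .
\]
Given $\P$, let $j_0$ be the first index with $\bar q_{j_0}(\P)<-1$. Then $\bar u_{j_0}(\P)<-2\beta^{j_0}$, whereas $\bar u_j(\P)\ge-\beta^{j-1}\ge-\beta^{j_0}$ for $j>j_0$. Hence every optimal $j$ satisfies $j\le j_0$. Its worst-case risk is negative, so $\bar q_j(\P)<1$. Soundness gives $\rho(g(\P),v_j)<\eps$.
\end{proof}

\begin{remark}
The loss in (III) tolerates approximate minimization. For each $j$, the excess risk $\bar u_j-V$ is positive on the compact set where $\rho(g,v_j)\ge\eps$. So there is $\gamma>0$ such that, for every $\P$, all reports with excess risk below $\gamma$ have error below $\eps$.
\end{remark}

Measures of uncertainty usually grow with the IP. For them, the optimal error is given by an approximation problem in which no loss appears.

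\begin{corollary}[Monotone properties]\label{cor:mono}
Let $g:\sK\to\mathbb R$ be continuous and nondecreasing under inclusion. The infimum of all $\eps$ for which some $m$-observation loss, compact or not, $\eps$-learns $g$ equals
\[
\frac12\,\sup_{\P\in\sK}\ \inf_{q\in\Pi_m:\ \bar q(\P)\le0}\Bigl(g\bigl(\{P\in\Delta:q(P)\le0\}\bigr)-g(\P)\Bigr).
\]
\end{corollary}
\begin{proof}
Lemma~\ref{lem:enlarge}, with $\Q=\{q\le0\}$, gives the lower bound. Conversely, let $\eps$ exceed the displayed number, and let $\P$ minimize $g$ on a nonempty closed $\sA$. Choose $q$ with $\bar q(\P)\le0$ and $g(\{q\le0\})<g(\P)+2\eps$. As $\eta\downarrow0$, the sets $\{q\le\eta\}$ converge to $\{q\le0\}$ in $d_H$. So the same inequality holds for $\{q\le\eta\}$ when $\eta>0$ is small. Then $q-\eta$ and the midpoint of $[g(\P),g(\{q\le\eta\})]$ form an $\eps$-slice.
\end{proof}

\begin{example}\label{ex:one}
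Let $m=1$.
\begin{enumerate}
\item A closed half-space containing the uniform distribution contains a vertex of $\Delta$. So the error in learning the diameter of $\P$ is at least $d/(2d+2)$. Always answering $1/2$ is almost as good.
\item Fix $P_0$ with full support, and let $\mathcal X$ be the compact set of gambles with $\E_{P_0}[X]=0$ and $\max X=1$. Put
\[
g(\P)=\max\Bigl\{0,\ \min_{X\in\mathcal X}\max_{P\in\P}\E_P[X]\Bigr\}.
\]
This property vanishes on all singletons and equals $t$ on the contamination model $(1-t)P_0+t\Delta$. For a minimizing $X$, the choice $q(P)=\E_P[X]-\max_{Q\in\P}\E_Q[X]$ makes the difference in Corollary~\ref{cor:mono} zero. So this measure of imprecision can be learned to any accuracy from one observation.
\end{enumerate}
\end{example}

\begin{remark}
If a loss $\frac12$-learns the property in Example~\ref{ex:one}.2, then no report that is optimal for $\P=\Delta$ is optimal for a singleton. Hence the reduction to a least favourable distribution in \cite[Proposition~2]{BD25} needs a further hypothesis, such as allowing randomized reports as in \cite{GD04}. That this reduction can fail was already observed in \cite{FW24}.
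\end{remark}

\section{Learning the IP itself}

Let $m_\sK(d,\eps)$ and $m_\sC(d,\eps)$ be the least $m$ for which some $m$-observation loss $\eps$-learns the identity map on $(\sK,d_H)$ and on $(\sC,d_H)$, respectively. By changing the link, such a loss also $\eps$-learns every $1$-Lipschitz property on its domain. All upper bounds below are attained by compact losses.

\subsection{Arbitrary IPs via maximum entropy}

Under a strictly proper scoring rule on $\Z^m$, the minimax report is the mixture of the $P^m$, $P\in\P$, with the largest generalized entropy \cite{GD04}. We design an entropy that forces this single mixture to encode every part of $\P$. Write $\|q\|_\infty=\max_\Delta|q|$.

\begin{lemma}[An entropy that spreads mass]\label{lem:cells}
Let the nonempty closed sets $C_1,\dots,C_J\subseteq\Delta$ cover $\Delta$, and let $\eta>0$. There is a compact $m$-observation loss with a unique minimax report $\mu(\P)$ for each $\P\in\sK$, and with the following property. To each value $\mu$ of this map one can attach a measure $\nu=\nu_1+\dots+\nu_J$, where $\nu_j$ is a measure on $C_j$ of mass at most one, such that for every $\P$ with $\mu(\P)=\mu$:
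\begin{enumerate}[label=(\alph*)]
\item $\nu_j$ has mass one whenever $C_j$ meets $\P$;
\item $\int q\,d\nu\le\eta\|q\|_\infty$ whenever $q\in\Pi_m$ and $\bar q(\P)\le0$.
\end{enumerate}
\end{lemma}
\begin{proof}
We work in $\mathbb R^{\Z^m}$. The vectors $\hat\nu=\int P^m\,d\nu(P)$, for measures $\nu$ of the stated form, make up the compact convex set
\[
N=\sum_{j=1}^J\co\bigl(\{0\}\cup\{P^m:P\in C_j\}\bigr).
\]
Let $\gamma(x)=\inf\{\lambda\ge0:x\in\lambda N\}\in[0,\infty]$ be its gauge. For a large constant $M$, define
\[
G(\mu)=\min_x\bigl(\gamma(x)+M|\mu-x|^2\bigr)+\frac{|\mu|^2}{8J}.
\]
The first term is a Moreau envelope. It is convex and continuously differentiable, the minimizer $x$ is unique, and the gradient $\pi=2M(\mu-x)$ is a subgradient of $\gamma$ at $x$ (see \cite[Theorem~2.26]{RW98}). Since $\gamma$ is positively homogeneous,
\begin{equation}\label{eq:sub}
\langle\pi,x\rangle=\gamma(x),\qquad\langle\pi,x'\rangle\le1\quad\text{for all }x'\in N .
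\end{equation}

The reports are the distributions $\mu$ on $\Z^m$. The loss is $\ell(\mu,z)=-G(\mu)-\langle\nabla G(\mu),e_z-\mu\rangle$, where $e_z$ is the point mass at $z\in\Z^m$. By strict convexity, its expectation under $\mu'$ is at least $-G(\mu')$, with equality only if $\mu=\mu'$. Now let $\mu$ minimize $G$ on $\co\{P^m:P\in\P\}$. Then
\begin{equation}\label{eq:foc}
\langle\nabla G(\mu),P^m-\mu\rangle\ge0\quad\text{for all }P\in\P .
\end{equation}
So the worst-case risk of $\mu$ is at most $-G(\mu)$, while every other report does strictly worse against the mixture $\mu$. Thus $\mu=\mu(\P)$.

Since $\mu\in N$, we have $|\mu-x|\le M^{-1/2}$. For large $M$, the coordinates of $x$ therefore sum to at least $1/2$. Those of a point of $N$ sum to at most $J$, so $\lambda:=\gamma(x)\ge1/(2J)$. Choose $\nu$ with $x=\lambda\hat\nu$. This choice depends only on $\mu$.

By \eqref{eq:sub}, $\hat\nu$ maximizes $\langle\pi,\cdot\rangle$ on $N$, and $\langle\pi,\mu\rangle=\lambda+2M|\mu-x|^2\ge\lambda$. With \eqref{eq:foc} this gives $\langle\pi,P^m\rangle\ge\lambda-1/(4J)>0$ for $P\in\P$. If $P\in\P\cap C_j$ and $\nu_j$ had mass below one, then adding mass at $P$ would increase $\langle\pi,\hat\nu\rangle$. This proves (a).

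For (b), write $q(P)=\langle X,P^m\rangle$ with $|X|\le A\|q\|_\infty$, where $A$ depends only on $m$ and $d$. Since $\langle X,\mu\rangle\le0$,
\[
\int q\,d\nu=\frac{\langle X,x\rangle}{\lambda}\le2JAM^{-1/2}\|q\|_\infty .
\]
This is at most $\eta\|q\|_\infty$ when $M$ is large.
\end{proof}

\begin{theorem}[Batch size for arbitrary IPs]\label{thm:sets}
For all $d\ge1$ and $0<\eps\le1/120$,
\[
\frac{d}{120\,\eps}\le m_\sK(d,\eps)\le\frac{219\,d}{\eps}.
\]
\end{theorem}
\begin{proof}
\emph{Upper bound.} Put $D=d+1$, $n=\lfloor72/\eps\rfloor+1$, $\delta=1/n$ and $m=n(D+1)\le219d/\eps$. The Hellinger distance $H(P,Q)=|\sqrt P-\sqrt Q|$ dominates total variation. Let the cells $C_j$ be the closed $H$-balls of radius $\delta$ around a maximal $\delta$-separated set. Apply Lemma~\ref{lem:cells} with $\eta<3^{-D}\delta^2/4$.

We show that $\mu(\P)=\mu(\Q)$ implies $d_H(\P,\Q)\le72\delta<\eps$. The link can then send each report to any IP for which it is optimal. Let $\nu$ be the measure attached to the common report. Suppose for a contradiction that some $P_0\in\P$ has $H$-distance at least $72\delta$ from $\Q$.

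Define the Fej\'er polynomial $F$, of degree $n-1$, by
\[
F(2-2\cos\phi)=\frac{\sin^2(n\phi/2)}{n^2\sin^2(\phi/2)}=\frac1{n^2}\sum_{i,j=1}^n\cos((i-j)\phi).
\]
The first expression gives $0\le F(t)\le\min\{1,4\delta^2/t\}$ on $(0,4]$. The second, with $1-\cos(j\phi)\le j^2(1-\cos\phi)$, gives $F(t)\ge1-n^2t/12$. Set
\[
\kappa(t)=(72^2\delta^2-t)F(t)^{D+1},\qquad
q(P)=\sum_{\sigma\in\{\pm1\}^\Z}\kappa\bigl(|\sigma\sqrt P-\sqrt{P_0}|^2\bigr),
\]
where $\sigma$ acts coordinatewise. The argument of $\kappa$ equals $2-2\langle\sigma\sqrt P,\sqrt{P_0}\rangle$, and summing over $\sigma$ removes all odd powers of each $\sqrt{P(z)}$. Hence $q\in\Pi_m$. Also $\|q\|_\infty\le4\cdot2^D$. Since $|\sigma\sqrt P-\sqrt{P_0}|\ge H(P,P_0)$, we have $\bar q(\Q)\le0$. Part (b) for $\Q$ gives
\begin{equation}\label{eq:small}
\int q\,d\nu<(2/3)^D\delta^2 .
\end{equation}

Let $\tilde\nu$ be the sum over $\sigma$ of the images of $\nu$ under $P\mapsto\sigma\sqrt P$. Then $\int q\,d\nu=\int\kappa(|s-\sqrt{P_0}|^2)\,d\tilde\nu(s)$. By comparing volumes in $\mathbb R^D$, at most $(2R+3)^D$ cells come within $H$-distance $R\delta$ of $P_0$. So for $R\ge3$, the ball of radius $R\delta$ around $\sqrt{P_0}$ has $\tilde\nu$-mass at most $(6R)^D$.

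The integrand is negative only on the shells $R\delta\le|s-\sqrt{P_0}|<2R\delta$ with $R=72\cdot2^i$, $i\ge0$. On such a shell it is at least $-4\delta^2(4/R^2)^D$. The negative part of the integral is thus at most
\[
4\delta^2\sum_R(4/R^2)^D(12R)^D\le8(2/3)^D\delta^2 .
\]
By part (a) for $\P$, mass at least one lies within distance $2\delta$ of $\sqrt{P_0}$. There the integrand is at least $(72^2-4)(2/3)^{D+1}\delta^2$. These two estimates contradict \eqref{eq:small}.

\emph{Lower bound.} Let $W\subseteq[0,1]^d$ be a maximal set with pairwise $\ell_1$-distances at least $4d\eps$. The $\ell_1$-balls of this radius around $W$ cover the cube, so $|W|\ge d!/(8d\eps)^d\ge(8e\eps)^{-d}$. The distributions $(w/d,\,1-\sum_iw_i/d)$, $w\in W$, form a set $S$ with pairwise distances at least $2\eps$.

Suppose that an $m$-observation loss $\eps$-learns the identity on $\sK$. Then for every $A\subseteq S$ some $q\in\Pi_m$ is nonpositive on $A$ and positive on $S\setminus A$. For nonempty $A$ this is Lemma~\ref{lem:enlarge} with $\P=A$ and $\Q=A\cup\{P\}$, and for empty $A$ take $q=1$. It follows that the evaluations at the points of $S$ are linearly independent on $\Pi_m$. Indeed, a relation $\sum_Pc_Pq(P)=0$ with some $c_P>0$ fails for the polynomial belonging to $A=\{P:c_P\le0\}$. By \eqref{eq:dim}, $1+m/d\ge1/(8e^2\eps)\ge1/(60\eps)$, which gives the claim.
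\end{proof}

\subsection{Credal sets via forbidden points}

Convexity more than halves the exponent of $1/\eps$. The reason is that a polynomial of degree $m$ can vanish at roughly $(m/d)^d$ isolated points, and about $\eps^{-(d-1)/2}$ forbidden points confine a convex body to within $\eps$.

\begin{theorem}[Batch size for credal sets]\label{thm:credal}
There are universal constants $c,C,\eps_0>0$ and constants $c_d>0$ such that, for all $d\ge2$ and $0<\eps\le\eps_0$:
\begin{enumerate}[label=(\Roman*)]
\item $m_\sC(d,\eps)\le C\,d\,\eps^{-(d-1)/(2d)}$;
\item $m_\sC(d,\eps)\ge c_d\,\eps^{-(d-1)/(2d)}$;
\item $m_\sC(d,\eps)\ge c\,d\,\eps^{-(d-1)/(2d)}$ if $\log(1/\eps)\le2^d$.
\end{enumerate}
\end{theorem}

We prove (I) here and the lower bounds in the next subsection. We use four known facts about convex bodies in $\mathbb R^k$, $k\ge2$. The constants $C_1,C_2,\dots$ are universal.
\begin{enumerate}[label=(F\arabic*)]
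\item A convex body $D=-D$ has an $s$-net of at most $(1+2/s)^k$ points in its own norm $\|\cdot\|_D$. Applied to the polar body, this gives a set $\Phi_D$ of at most $5^k$ linear forms with $\frac12\|x\|_D\le\max_{\varphi\in\Phi_D}|\varphi(x)|\le\|x\|_D$.
\item Every convex body $K$ satisfies $\vol(K-K)\le4^k\vol K$ \cite{RS57}. For some choice of origin in $K$ it also satisfies $\vol(K\cap-K)\ge2^{-k}\vol K$, since the right side is the average of $\vol(K\cap(2x-K))$ over $x\in K$.
\item An independent sample of $\lceil C_1ks\log(2s)\,p^{-1}\log(2/p)\rceil$ points from a distribution on $\mathbb R^k$ meets, with positive probability, every intersection of at most $s$ half-spaces that has probability at least $p$ \cite{HW87,BEHW89}.
\item If $\vol(K\cap-K)\ge8^{-k}\vol K$ and $0<t\le1$, then $K$ is covered by at most $C_2^k\,t^{-(k-1)/2}$ convex bodies $x_i+D_i$ with $D_i=-D_i$ and $x_i+2D_i\subseteq(1+t)K$. This is the covering theorem for well-centered bodies of Arya, da Fonseca and Mount \cite{AFM24}.
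\end{enumerate}

\begin{proof}[Proof of (I)]
Let $\sA\subseteq\sC$ be nonempty and closed. By Theorem~\ref{thm:char}, it suffices to find an $\eps$-slice of $\sA$, for the identity map, of the stated degree.

\emph{Step 1: Reduction to full dimension.} Let $L$ be an affine subspace of least dimension $k$ that contains a member of $\sA$. The members contained in $L$ form a closed family $\sA_0$, and each has nonempty interior in $L$.

Suppose that $(q,v)$ is an $\eps$-slice of $\sA_0$. After adding a small constant to $q$, we may assume that every member of $\sA_0$ with $\bar q\le0$ has distance less than $\eps$ from $v$. Let $h$ be the squared Euclidean distance to $L$. As $M\to\infty$, the compact sets
\[
\bigl\{\P\in\sA:d_H(\P,v)\ge\eps,\ \max_\P(q+Mh)\le0\bigr\}
\]
decrease and have empty intersection. So $(q+Mh,v)$ is an $\eps$-slice of $\sA$ for large $M$. A polynomial on $L$ extends to the affine hull of $\Delta$ without raising its degree. It is therefore enough to slice $\sA_0$ within $L\cong\mathbb R^k$.

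The case $k=0$ is trivial. If $k=1$, take a shortest interval $[a,b]$ in $\sA_0$. It is the only member on which $(x-a)(x-b)\le0$. By compactness, subtracting a small constant from this quadratic gives an $\eps$-slice. From now on $k\ge2$.

\emph{Step 2: A common bounding body.} Let $\P_1\in\sA_0$ have the least volume $\omega>0$. Put the origin in $\P_1$, and define
\[
U=\P_1-\P_1,\qquad u=\sum_{\varphi\in\Phi_U}\varphi^{2k}-9^k .
\]
By (F1), $u<0$ on $\P_1$ and $\{u<0\}\subseteq B:=6U$. By (F2), $\vol B\le24^k\omega$. We start with the nonempty family of all $\P\in\sA_0$ with $\bar u(\P)<0$.

We will repeatedly \emph{prune} the current family by a finite set $T\subseteq L$, as follows. Choose a member $\P$ whose trace $\P\cap T$ is minimal under inclusion. Declare the points of $T\setminus\P$ \emph{forbidden}, and discard all members that contain a forbidden point. The member $\P$ survives, and by minimality all survivors have the same trace on $T$.

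\emph{Step 3: Agreement up to a factor of two.} By (F1), every centrally symmetric convex body contains an intersection of at most $2\cdot5^k$ half-spaces with at least $2^{-k}$ of its volume. Apply (F3) to the uniform distribution on $B$, with $p=768^{-k}$. We obtain a set $T_0$ of at most $C_3^k$ points that meets every centrally symmetric convex body in $B$ of volume at least $16^{-k}\omega$. Prune by $T_0$.

Take a survivor $\P_2$. By (F2), we can move the origin so that $D=\P_2\cap-\P_2$ has volume at least $2^{-k}\vol\P_2\ge2^{-k}\omega$. We claim that, for survivors $\P$ and $\Q$,
\[
\tfrac12D\subseteq\Q\quad\Longrightarrow\quad\Q\subseteq2\P .
\]
Otherwise there are $y\in\Q$ and a linear form $\varphi$ with $\varphi<\varphi(y/2)$ on $\P$. Let $z$ maximize $\varphi$ on $D$. Then $(z+D)/4\subseteq D/2$, and $\varphi\ge0$ on $z+D$. Hence the body $y/2+(z+D)/8$ lies in $\Q$ and misses $\P$. Its volume is at least $16^{-k}\omega$, so it meets $T_0$. This contradicts the equality of the traces.

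Taking $\Q=\P_2$ shows that every survivor contains $D/2$. So $\Q\subseteq2\P$ for all survivors $\P$ and $\Q$. In particular, every survivor satisfies
\begin{equation}\label{eq:centered}
\vol(\P\cap-\P)\ge4^{-k}\vol\P_2\ge8^{-k}\vol\P .
\end{equation}

\emph{Step 4: Halving the discrepancy.} Suppose that $0<t\le1$ and that $\Q\subseteq(1+t)\P$ for all current members $\P,\Q$. We show that one more pruning replaces $t$ by $t/2$.

Let $K$ be $1+t$ times any member, so that $K$ contains all members. By \eqref{eq:centered}, we may cover $K$ as in (F4). With $b=(1+t)^3\le1+7t$, we have $x_i+2D_i\subseteq b\P$ for all $i$ and all members $\P$. Put $\lambda=1/28$ and $\alpha=1-\lambda+\lambda/b\le1$. For each $i$, take a $\frac1{448}$-net of $x_i+D_i$ in the norm of $D_i$, and multiply it by $\alpha$. Let $T$ be the union of the resulting sets. Then $|T|\le C_4^k\,t^{-(k-1)/2}$. Since $\lambda/b\ge1/224$,
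\begin{equation}\label{eq:hit}
T\text{ meets }\alpha y+(\lambda/b)D_i\quad\text{for all $i$ and all }y\in x_i+D_i ,
\end{equation}
and this remains true after any sufficiently small perturbation of the net points. Prune by $T$.

Suppose that $\P,\Q$ survive and that $y\in\Q\setminus(1+t/2)\P$. Choose a linear form with $\varphi\le1$ on $\P$ and $\varphi(y)>1+t/2$. Choose $i$ with $y\in x_i+D_i$. Then $y+D_i\subseteq b\P\cap b\Q$. It follows that $\varphi(y)\le b$ and that $|\varphi|\le7t$ on $D_i$. By convexity, the set
\[
\alpha y+(\lambda/b)D_i=(1-\lambda)y+\lambda(y+D_i)/b
\]
lies in $\Q$. On this set,
\[
\varphi\ge\varphi(y)-\lambda(b-1)-7\lambda t\ge\varphi(y)-t/2>1 ,
\]
so it misses $\P$. By \eqref{eq:hit}, the traces of $\P$ and $\Q$ differ, a contradiction.

Apply this step for $t=1,\frac12,\frac14,\dots$ as long as $t\ge\eps$. The final survivors satisfy $\Q\subseteq(1+t)\P$ for some $t<\eps$. The origin lies in $\Delta$, which has diameter one, so their pairwise Hausdorff distances are less than $\eps$. The sizes of the pruning sets are bounded by a geometric sequence. Together they have at most $n:=C_5^k\,\eps^{-(k-1)/2}$ points.

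\emph{Step 5: One polynomial for all prunings.} Put $r=\lceil kn^{1/k}\rceil$, so that $\binom{r+k}{k}\ge n$. We can arrange that the evaluations at all the points used are linearly independent on polynomials of degree at most $r$. Indeed, before each new point is added, some nonzero polynomial of degree at most $r$ vanishes at the earlier ones, and the new point only has to avoid its zero set. This holds almost surely in Step 3, and after an arbitrarily small perturbation in Step 4.

Let $Y$ be the set of all forbidden points. For $y\in Y$, choose $p_y$ of degree at most $r$ that equals one at $y$ and zero on the rest of $Y$. The polynomial
\[
\sigma(x)=\Bigl(1-\sum_{y\in Y}p_y(x)\Bigr)^2+\sum_{y\in Y}p_y(x)^2\,|x-y|^2
\]
is nonnegative, and its zero set is exactly $Y$. So $q=u\sigma$ is negative throughout $\P\in\sA_0$ if and only if $\bar u(\P)<0$ and $\P\cap Y=\emptyset$. These are exactly the final survivors. Thus $q$ and any survivor form an $\eps$-slice. Its degree is at most
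\[
2k+2r+2\le C\,k\,\eps^{-(k-1)/(2k)}\le C\,d\,\eps^{-(d-1)/(2d)} .\qedhere
\]
\end{proof}

\subsection{Matching lower bounds for credal sets}

For credal sets, Lemma~\ref{lem:enlarge} only says that $q$ is positive somewhere in $\Q\setminus\P$. We no longer know at which point, so linear algebra does not suffice. We use two facts from algebraic geometry instead.
\begin{enumerate}[label=(F\arabic*),start=5]
\item The complement of the zero set of a real polynomial of degree at most $s$ in $N$ variables, $s\ge1$, has at most $6(2s)^N$ connected components \cite{War68}.
\item For $m\ge2$, the discriminant is a nonzero polynomial of degree $(j+1)(m-1)^j$ on the space of polynomials of degree at most $m$ in $j$ variables. It vanishes at every polynomial that has a zero in common with its gradient \cite[Chapter~13]{GKZ94}. For $j=0$ it is the value of the constant polynomial.
\end{enumerate}
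In both proofs, suppose that an $m$-observation loss $\eps$-learns the identity on $\sC$.

\begin{proof}[Proof of (II)]
Fix a $d$-dimensional Euclidean ball $B=\{h\le0\}\subseteq\Delta$, with $h$ quadratic. A cap of height of order $\eps$ has diameter of order $\sqrt\eps$. So for $\eps$ small in terms of $d$, there are $n\ge c'_d\,\eps^{-(d-1)/2}$ disjoint closed caps of $B$, each with its apex at distance at least $2\eps$ from the hyperplane that cuts it off. Let $\P$ be the credal set obtained by removing from $B$ the corresponding open half-spaces.

Restoring one cap gives a credal set at distance at least $2\eps$ from $\P$. By Lemma~\ref{lem:enlarge} and continuity, some $q\in\Pi_m$ is nonpositive on $\P$ and positive at an interior point of each cap. The component of $\{qh\ne0\}$ containing such a point lies in $B\setminus\P$, and hence in that cap. By (F5), $n\le6(2m+4)^d$. Since also $m\ge1$, this proves (II) for a suitable $c_d$.
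\end{proof}

\begin{proof}[Proof of (III)]
We may assume that $m\le d/\eps$, since otherwise there is nothing to prove. At the cost of a factor of two, we may also assume that $m\ge2$. Put $k=d-1$. For $w\in[0,1]^k$, define a distribution and a gamble by
\[
P_w=\Bigl(\frac{w}{2k},\ \frac{|w|^2}{2k},\ 1-\frac{\sum_iw_i+|w|^2}{2k}\Bigr),\qquad X_w=(2w,-1,0).
\]
The values of $X_w$ lie in $[-1,2]$, and
\begin{equation}\label{eq:parab}
\E_{P_w}[X_w]-\E_{P_{w'}}[X_w]=\frac{|w-w'|^2}{2k}.
\end{equation}
The unit ball of $\mathbb R^k$ has volume at most $(2\pi e/k)^{k/2}$. So the cube contains a set $W$ of $n=\lceil(410\eps)^{-k/2}\rceil\ge2$ points with pairwise squared distances at least $24k\eps$.

For $A\subseteq W$, let $\P_A$ be the credal set of all mixtures $\sum_{w\in W}\lambda_wP_w$ with $\lambda_w\le1/2$ for $w\notin A$. Let $B_w$ be the set of mixtures with $\lambda_w\ge1/2$. It is a polytope with at most $n$ vertices, and $\P_{A\cup\{w\}}=\P_A\cup B_w$. If $w\notin A$, then by \eqref{eq:parab} the expectation of $X_w$ on $\P_A$ is at least $6\eps$ below its value at $P_w$. Hence $d_H(\P_A,\P_{A\cup\{w\}})\ge2\eps$.

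Apply Lemma~\ref{lem:enlarge} to $\P_A$ and subtract a small constant. This gives $q\in\Pi_m$ with $\bar q(B_w)<0$ for $w\in A$ and $\bar q(B_w)>0$ for $w\notin A$. So each of the $2^n$ sign patterns of the continuous functions $q\mapsto\bar q(B_w)$ occurs on a nonempty open subset of $\Pi_m$.

If $\bar q(B_w)=0$, the maximum is attained in the relative interior of some face of $B_w$. The restriction of $q$ to the affine hull of this face then has discriminant zero. Restriction is surjective, so this discriminant is a nonzero polynomial on $\Pi_m$. A face is determined by at most $d+1$ vertices, so all the $B_w$ together have at most $n^{d+2}$ faces. The product of the discriminants therefore has degree at most $s=(d+1)m^dn^{d+2}$, and the sign pattern is constant on each component of the complement of its zero set. By (F5),
\[
2^n\le6(2s)^{\binom{m+d}{d}} .
\]
Our assumptions on $m$ and $\eps$ give $\log(2s)=O(d^22^d)$. Hence $n\le C_6^d\binom{m+d}{d}$. Taking $d$-th roots and using \eqref{eq:dim}, we get
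\[
(410\eps)^{-(d-1)/(2d)}\le C_6\,e\,(1+m/d).
\]
Since $(d-1)/(2d)\ge1/4$, this proves (III) once $\eps_0$ is small enough.
\end{proof}

\subsection{The convex hull of an arbitrary IP}

The exponent in Theorem~\ref{thm:credal} depends on knowing that the IP is convex. Asking only for the convex hull of an arbitrary IP is a harder task.

\begin{prop}[Batch size for convex hulls]\label{prop:hull}
There are universal $c,C,\eps_0>0$ such that, for $d\ge2$ and $0<\eps\le\eps_0$, the least $m$ for which some loss $\eps$-learns $\P\mapsto\co\P$ on $\sK$ lies between $c\,d/\sqrt\eps$ and $C\,d\log(1/\eps)/\sqrt\eps$.
\end{prop}
\begin{proof}
Take $k$, $W$ and $P_w$ from the previous proof. By \eqref{eq:parab}, each $P_w$ has distance at least $2\eps$ from the convex hull of the others. As in Theorem~\ref{thm:sets}, the evaluations at these points are therefore linearly independent on $\Pi_m$. For $q\in\Pi_m$, the function $w\mapsto q(P_w)$ is a polynomial of degree at most $2m$ in $k$ variables. Hence $(410\eps)^{-k/2}\le(e(1+2m/k))^k$, which gives the lower bound.

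For the upper bound, apply Lemma~\ref{lem:cells} with $m=2s$ and the Hellinger cells of radius $\eps/4$. There are $J\le(9/\eps)^{d+1}$ of them. Suppose that $\mu(\P)=\mu(\Q)$ and that $P_0\in\P$ has distance at least $\eps$ from $\co\Q$. By separation, there is a gamble $X:\Z\to[0,1]$ with $\E_{P_0}[X]\ge a+\eps$, where $a=\max_{Q\in\Q}\E_Q[X]$. Let $T_s$ be the Chebyshev polynomial of degree $s$, and put
\[
q(P)=T_s(1+\E_P[X]-a)^2-1 .
\]
Then $\bar q(\Q)\le0$ and $\|q\|_\infty\le T_s(2)^2$. By part (a) for a cell containing $P_0$,
\[
\int q\,d\nu\ge T_s(1+\eps/2)^2-J\ge\tfrac14(1+\sqrt\eps)^{2s}-J .
\]
This is at least one for some $s=O(d\log(1/\eps)/\sqrt\eps)$, contradicting part (b) if $\eta<T_s(2)^{-2}$. So IPs with the same report have convex hulls at distance less than $\eps$.
\end{proof}

\section{Conclusion and open questions}

Slices decide what a compact worst-case loss can learn, for any batch size. With one observation some measures of imprecision are learnable, but the diameter is not. With larger batches a single minimax report encodes the entire IP approximately, and Theorems~\ref{thm:sets} and~\ref{thm:credal} give the optimal trade-off between batch size and accuracy.

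Some questions remain. Can the logarithm in Proposition~\ref{prop:hull} be removed? Does the factor $d$ in Theorem~\ref{thm:credal} persist when $\log(1/\eps)>2^d$? If a property can be learned to every accuracy with a fixed $m$, can it be learned exactly? Our losses may separate good from bad reports by very small margins, so how must $m$ grow if a margin is prescribed? Finally, what are the rates if each observation in the batch may come from a different member of the IP?

\begin{thebibliography}{CFMW17}
\small
\bibitem[AFM24]{AFM24} S.~Arya, G.~D. da Fonseca and D.~M. Mount. Economical convex coverings and applications. \emph{SIAM Journal on Computing} 53 (2024). Preliminary version in SODA 2023.

\bibitem[BD25]{BD25} J.~Bailie and R.~Derr. Property elicitation on imprecise probabilities. arXiv:2507.05857, 2025.

\bibitem[BEHW89]{BEHW89} A.~Blumer, A.~Ehrenfeucht, D.~Haussler and M.~K. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{Journal of the ACM} 36 (1989), 929--965.

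\bibitem[CFMW17]{CFMW17} S.~Casalaina-Martin, R.~Frongillo, T.~Morgan and B.~Waggoner. Multi-observation elicitation. \emph{COLT}, PMLR 65 (2017), 449--464.

\bibitem[FK21]{FK21} R.~Frongillo and I.~A. Kash. Elicitation complexity of statistical properties. \emph{Biometrika} 108 (2021), 857--879.

\bibitem[FW24]{FW24} C.~Fr\"ohlich and R.~C. Williamson. Scoring rules and calibration for imprecise probabilities. arXiv:2410.23001, 2024.

\bibitem[GD04]{GD04} P.~D. Gr\"unwald and A.~P. Dawid. Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision theory. \emph{Annals of Statistics} 32 (2004), 1367--1433.

\bibitem[GKZ94]{GKZ94} I.~M. Gelfand, M.~M. Kapranov and A.~V. Zelevinsky. \emph{Discriminants, Resultants, and Multidimensional Determinants}. Birkh\"auser, 1994.

\bibitem[HW87]{HW87} D.~Haussler and E.~Welzl. $\eps$-nets and simplex range queries. \emph{Discrete \& Computational Geometry} 2 (1987), 127--151.

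\bibitem[Rie67]{Rie67} M.~A. Rieffel. Dentable subsets of Banach spaces, with application to a Radon--Nikodym theorem. In \emph{Functional Analysis} (Irvine, 1966), 1967, 71--77.

\bibitem[Riv87]{Riv87} R.~L. Rivest. Learning decision lists. \emph{Machine Learning} 2 (1987), 229--246.

\bibitem[RS57]{RS57} C.~A. Rogers and G.~C. Shephard. The difference body of a convex body. \emph{Archiv der Mathematik} 8 (1957), 220--233.

\bibitem[RW98]{RW98} R.~T. Rockafellar and R.~J.-B. Wets. \emph{Variational Analysis}. Springer, 1998.

\bibitem[SCM25]{SCM25} A.~Singh, S.~L. Chau and K.~Muandet. Truthful elicitation of imprecise forecasts. arXiv:2503.16395, 2025.

\bibitem[SSG+25]{SSG+25} M.~J. Schervish, T.~Seidenfeld, R.~Gong, J.~B. Kadane and R.~B. Stern. Elicitation for sets of probabilities and distributions. \emph{ISIPTA}, PMLR 290 (2025), 242--251.

\bibitem[SSK12]{SSK12} T.~Seidenfeld, M.~J. Schervish and J.~B. Kadane. Forecasting with imprecise probabilities. \emph{International Journal of Approximate Reasoning} 53 (2012), 1248--1261.

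\bibitem[War68]{War68} H.~E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Transactions of the American Mathematical Society} 133 (1968), 167--178.

\bibitem[Yud95]{Yud95} V.~A. Yudin. Coverings of a sphere, and extremal properties of orthogonal polynomials. \emph{Discrete Mathematics and Applications} 5 (1995), 371--379.

\bibitem[ZLHZ11]{ZLHZ11} S.~Zilles, S.~Lange, R.~Holte and M.~Zinkevich. Models of cooperative teaching and learning. \emph{Journal of Machine Learning Research} 12 (2011), 349--384.
\end{thebibliography}

\end{document}
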